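\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Exploiting Row Norms in the Analysis of\\ Non-Negative DAG Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

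\begin{abstract}
This work concerns the recovery of a directed acyclic graph (DAG) with non-negative weights from a linear structural equation model. Rey, Navarro, Segarra, and Mateos proved that the population augmented Lagrangian of their log-determinant formulation has the true DAG as its only global minimizer. Their proof combines a singular value bound with the study of an auxiliary convex function, and takes uniqueness from an identifiability theorem of Loh and B\"uhlmann. We give a self-contained proof of two short paragraphs that needs none of these ingredients. Hadamard's determinant inequality forces every row of a residual matrix to have unit length, and the last row in which a candidate differs from the true DAG would be too long. The companion results on stationary points and acyclic Karush--Kuhn--Tucker (KKT) points follow in a few lines. We also prove the local convergence of projected gradient descent from a Taylor expansion, without Kurdyka--{\L}ojasiewicz theory or o-minimal structures. This argument covers a wider range of stepsizes and gives a linear rate.
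\end{abstract}

\begin{IEEEkeywords}
DAG learning, identifiability, Hadamard's inequality, landscape analysis, projected gradient descent.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{earning} a directed acyclic graph (DAG) from observations of its nodes is a basic problem in causal inference~\cite{peters2017}. A common approach fits a linear structural equation model (SEM) by least squares (LS) and expresses acyclicity as a smooth equality constraint~\cite{zheng2018,bello2022}. When the edge weights are non-negative, the constraint can be applied to the adjacency matrix itself, with no need to square its entries~\cite{rey2025}. For this formulation, Rey, Navarro, Segarra, and Mateos~\cite{rey2026} showed that the true DAG uniquely minimizes the population augmented Lagrangian, even among cyclic candidates. They also described the stationary points and the acyclic Karush--Kuhn--Tucker (KKT) points, and proved that projected gradient descent (PGD) converges locally. Our purpose is to give a simpler proof of their global optimality theorem, together with short proofs of these three companion results.

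\noindent\textbf{Related work and existing proofs.}
The proof of global optimality in~\cite{rey2026} has three parts. The arithmetic--geometric mean inequality, applied to the singular values of a residual matrix, bounds the score by an exponential of the acyclicity function. A convexity analysis of the resulting scalar bound shows that all minimizers are acyclic. Finally, the true DAG is singled out by the theorem of Loh and B\"uhlmann~\cite[Thm.~7]{loh2014} that, under equal noise variances, it is the only DAG with minimal LS score; see~\cite{peters2014} for the earlier Gaussian identifiability result. Chaudhuri, Ni, and Bhattacharya~\cite{chaudhuri2025} treat this last part by another route, using a Cholesky factorization in the causal order of the candidate, which must therefore be acyclic. Identifiability can also be shown by repeatedly detecting a leaf on the diagonal of the precision matrix and removing it~\cite{ghoshal2018,ajorlou2026}.

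The convergence proof in~\cite{rey2026} is longer. It derives a Lipschitz constant and a descent inequality on a non-convex set, checks that the objective is definable in an o-minimal structure, and applies a Kurdyka--{\L}ojasiewicz convergence theorem from~\cite{frankel2015}. Later work adapts the estimator to unknown noise levels~\cite{navarro2026} and to streaming data~\cite{rey2026streaming}. The latter paper includes global optimality and local convergence statements for an acyclicity regularizer with a fixed weight.

\noindent\textbf{Proposed approach and contributions.}
We keep the residual matrix of~\cite{rey2026} (Section~\ref{sec:fundamentals}), but work with the \emph{lengths of its rows} in place of its singular values. The lower bound obtained this way is classical. Indeed, the LS score plus the log-determinant term is a Gaussian negative log-likelihood up to a constant (cf.~\cite{ng2020}), and the bound says that a relative entropy is non-negative. The gain is in the equality case, where the row lengths determine the DAG at once. This step is related to the leaf detection of~\cite{ghoshal2018,ajorlou2026}, but it inspects a single row and needs no recursion.

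Our contributions are the following.
\begin{itemize}
\item We prove global optimality (Theorem~\ref{thm:min}) without singular values, an auxiliary convexity lemma, or an identifiability theorem. The candidate is never shown to be acyclic or put in topological order before it is found to equal the true DAG.
\item We deduce the results on stationary and KKT points (Theorems~\ref{thm:stat} and~\ref{thm:kkt}). Here we only shorten the computations of~\cite{rey2026}.
\item We show that the objective grows quadratically near the true DAG (Lemma~\ref{lem:growth}), and derive from this the local convergence of PGD, with a linear rate (Theorem~\ref{thm:pgd}).
\end{itemize}
Each theorem contains the one with the same number in~\cite{rey2026}, and no result of that paper is assumed.

\section{Fundamentals of Non-Negative DAG Learning}\label{sec:fundamentals}
We first recall the model and the objective, and then derive the identities used in the proofs. Matrix inequalities are entrywise, $\rho(\cdot)$ is the spectral radius, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\circ$ is the entrywise product.

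\subsection{Structural Equation Model and Population Objective}

A matrix $\bW\in\mathbb{R}^{d\times d}$ represents the graph with an edge from $i$ to $j$ whenever $W_{ij}\neq0$. We work in the setting of~\cite{rey2026}.

\begin{assumption}[Population SEM]\label{ass:sem}
The observation $\bx\in\mathbb{R}^d$ satisfies $\bx=\bW_0^\top\bx+\bz$, where $\bW_0\geq\bzero$ represents a DAG and $\mathbb{E}[\bz\bz^\top]=\bI$.
\end{assumption}

Candidates range over $\cW_1:=\{\bW\geq\bzero:\rho(\bW)<1\}$, so they may have cycles and self-loops. The score and the acyclicity function are
\begin{align*}
\bar F(\bW)&:=\tfrac12\,\mathbb{E}\|\bx-\bW^\top\bx\|_2^2,\\
h(\bW)&:=-\log\det(\bI-\bW),
\end{align*}
and the population augmented Lagrangian is
\begin{equation*}
\bar L_c(\bW,\lambda):=\bar F(\bW)+\lambda h(\bW)+\frac c2\,h^2(\bW).
\end{equation*}
These functions are smooth on the open set of real matrices with $\rho(\bW)<1$. Summing $-\log(1-\zeta)=\sum_{k\geq1}\zeta^k/k$ over the eigenvalues of $\bW\in\cW_1$ gives
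\begin{equation}\label{eq:series}
h(\bW)=\sum_{k\geq1}\frac{\tr(\bW^k)}{k}\geq\tr(\bW)\geq0.
\end{equation}
This is the series used in~\cite{rey2026} to characterize acyclicity.

\subsection{The Residual Matrix}

Relabeling the nodes affects none of our statements, so we take $\bW_0$ strictly upper triangular. Then
\begin{equation*}
\bP:=(\bI-\bW_0)^{-1}=\sum_{k=0}^{d-1}\bW_0^k
\end{equation*}
is non-negative and upper triangular with unit diagonal. Also $\bx=\bP^\top\bz$, and hence $\bSigma_{\bx}:=\mathbb{E}[\bx\bx^\top]=\bP^\top\bP$. For a candidate $\bW$, we write throughout
\begin{equation*}
\bD:=\bW-\bW_0,\qquad \bC:=\bP(\bI-\bW)=\bI-\bP\bD.
\end{equation*}
Since $\bx-\bW^\top\bx=\bC^\top\bz$ and $\det\bP=1$, we have
\begin{equation}\label{eq:residual}
\bar F(\bW)=\tfrac12\|\bC\|_F^2,\qquad h(\bW)=-\log\det\bC.
\end{equation}
At $\bW_0$ we have $\bC=\bI$, so $\bar L_c(\bW_0,\lambda)=d/2$.

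Let $\nu_i$ be the Euclidean length of row $i$ of $\bC$. Hadamard's inequality~\cite[Sec.~7.8]{horn2013}, valid for any real square matrix, reads
\begin{equation}\label{eq:hadamard}
|\det\bC|\leq\nu_1\cdots\nu_d.
\end{equation}
It holds because Gram--Schmidt orthogonalization of the rows, without normalization, preserves the determinant and lengthens no row. We will not need its equality case.

\section{Landscape and Convergence Analyses}\label{sec:analysis}
We state the global results first and then turn to PGD. The proofs are deferred to the appendices.

\subsection{Population Landscape via Row Norms}

The main result is the following.

\begin{theorem}[Unique global minimizer]\label{thm:min}
Let Assumption~\ref{ass:sem} hold, and let $\lambda\geq1$ and $c\geq0$. Every $\bW\in\cW_1$ other than $\bW_0$ satisfies
\begin{equation*}
\bar L_c(\bW,\lambda)>\bar L_c(\bW_0,\lambda)=d/2.
\end{equation*}
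\end{theorem}

\noindent The proof in Appendix~\ref{app:min} uses only \eqref{eq:series}--\eqref{eq:hadamard}. It discards the quadratic penalty, so the hypothesis $c>0$ of~\cite{rey2026} is not needed (cf.~\cite{rey2026streaming}). Since $h$ vanishes on DAGs, the identifiability of $\bW_0$ among non-negative DAGs is now a consequence of the theorem.

The next two results concern first-order conditions. In each case the condition forces $\bar L_c\leq d/2$, and Theorem~\ref{thm:min} applies.

\begin{theorem}[Stationary points]\label{thm:stat}
Let Assumption~\ref{ass:sem} hold, and let $\lambda\geq1$, $c\geq0$, and $\bW\in\cW_1$. Then $\nabla_{\bW}\bar L_c(\bW,\lambda)=\bzero$ if and only if $\lambda=1$ and $\bW=\bW_0$.
\end{theorem}

To account for the sign constraint, call $\bW\in\cW_1$ a KKT point of $\bar L_c(\cdot,\lambda)$ if $\bG:=\nabla_{\bW}\bar L_c(\bW,\lambda)$ satisfies
\begin{equation}\label{eq:kkt}
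\bG\geq\bzero,\qquad \bW\circ\bG=\bzero.
\end{equation}

\begin{theorem}[Acyclic KKT points]\label{thm:kkt}
Let Assumption~\ref{ass:sem} hold and let $c\geq0$. The only KKT point of $\bar L_c(\cdot,1)$ at which $h$ vanishes is $\bW_0$.
\end{theorem}

\subsection{Local Linear Convergence of Projected Gradient Descent}

For $\lambda=1$ and $d\geq2$, the Hessian of $\bar L_c$ at $\bW_0$ is singular. However, each of its null directions leaves the non-negative orthant, which gives the following growth bound.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let Assumption~\ref{ass:sem} hold, and let $\lambda\geq1$ and $c\geq0$. There is $m>0$ such that every $\bW\geq\bzero$ close enough to $\bW_0$ satisfies
\begin{equation*}
\bar L_c(\bW,\lambda)-d/2\geq m\|\bW-\bW_0\|_F^2.
\end{equation*}
\end{lemma}

Now let $\cS$ be a closed set of non-negative matrices that contains $\bW_0$, and whose intersection with some open ball centered at $\bW_0$ is convex. Consider the iteration
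\begin{equation}\label{eq:pgd}
\bW_{(\ell+1)}=\Pi_{\cS}\big(\bW_{(\ell)}-\eta\nabla_{\bW}\bar L_c(\bW_{(\ell)},\lambda)\big),
\end{equation}
where $\Pi_{\cS}$ selects any nearest point of $\cS$ in Frobenius norm.

\begin{theorem}[Local convergence]\label{thm:pgd}
Let Assumption~\ref{ass:sem} hold, and let $\lambda\geq1$, $c\geq0$, and $0<\eta<1/R_0$, where
\begin{equation*}
R_0:=(1+\lambda+cd)\|\bSigma_{\bx}\|_2.
\end{equation*}
There are $\epsilon,K>0$ and $q\in(0,1)$ with the following property. If $\bW_{(\ell^*)}\in\cS$ and $\|\bW_{(\ell^*)}-\bW_0\|_F<\epsilon$, then the later iterates of~\eqref{eq:pgd} stay in $\cW_1$ and
\begin{equation*}
\|\bW_{(\ell)}-\bW_0\|_F\leq Kq^{\ell-\ell^*},\qquad \ell\geq\ell^*.
\end{equation*}
In particular, $\bW_{(\ell)}\to\bW_0$ and $\sum_\ell\|\bW_{(\ell+1)}-\bW_{(\ell)}\|_F<\infty$.
\end{theorem}

Let us check that this contains~\cite[Thm.~4]{rey2026}. That result asserts convergence and finite length once an iterate is close to $\bW_0$ in both norm and objective value. It projects onto
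\begin{equation*}
\overline{\cW}_1:=\{\bW\geq\bzero:\rho(\bW)\leq\alpha,\ \|\bW\|_2\leq\kappa\},
\end{equation*}
where $0<\alpha<1$ and $\kappa\geq\|\bW_0\|_2$. It requires $0<\eta<1/R$, with
\begin{equation*}
R:=\big(1+\lambda+cd-cd\log(1-\alpha)\big)\tau^2,
\end{equation*}
where $\tau=(1-\kappa)^{-1}$ if $\kappa<1$ and $\tau=(1+\kappa)^{d-1}(1-\alpha)^{-d}$ otherwise. As $\rho$ is continuous and $\rho(\bW_0)=0$, the set $\overline{\cW}_1$ is closed and agrees near $\bW_0$ with the convex set $\{\bW\geq\bzero:\|\bW\|_2\leq\kappa\}$. Moreover,
\begin{equation*}
\|\bSigma_{\bx}\|_2^{1/2}=\|\bP\|_2\leq\sum_{k=0}^{d-1}\kappa^k\leq\tau,
\end{equation*}
so $R_0\leq R$ and all those stepsizes are covered. One may also take $\cS$ to be the whole non-negative orthant, which is the projection used in the NOMAD algorithm of~\cite{rey2026}.

\section{Conclusions, Limitations, and Future Work}
The row lengths of one residual matrix give both the minimum value of the population augmented Lagrangian and the uniqueness of its minimizer. A second-order expansion in the same coordinates gives local linear convergence of PGD. The four theorems of~\cite{rey2026} thus follow from elementary linear algebra and calculus.

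As in that work, the results concern the population objective with normalized noise, and the convergence guarantee is local and for fixed $\lambda$ and $c$. The constant $m$ comes from a compactness argument, so neither the rate nor the radius of attraction is explicit. Bounding them in terms of $\bW_0$ would be a useful step toward finite-sample guarantees.

\appendices

\section{Proof of Theorem~\ref{thm:min}}\label{app:min}
\begin{proof}
Let $\bW\in\cW_1$ satisfy $\bar L_c(\bW,\lambda)\leq d/2$. We show that $\bD=\bzero$. By \eqref{eq:series}--\eqref{eq:hadamard},
\begin{equation}\label{eq:chain}
\frac d2\geq\bar F(\bW)+h(\bW)\geq\sum_{i=1}^d\Big(\frac{\nu_i^2}{2}-\log\nu_i\Big).
\end{equation}
Each summand is at least $1/2$, with equality only if $\nu_i=1$. Hence $\nu_i=1$ for all $i$. Then $\bar F(\bW)=d/2$, so \eqref{eq:series} and~\eqref{eq:chain} give $\tr(\bW)\leq h(\bW)\leq0$. Thus $\bW$ has zero diagonal, and so does $\bD$.

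Suppose that $\bD\neq\bzero$, and let $i$ index its last nonzero row. Since $\bP$ is upper triangular with unit diagonal, $\bP\bD$ and $\bD$ have the same row $i$. From $\bC=\bI-\bP\bD$ and $D_{ii}=0$ we get $\nu_i^2=1+\sum_jD_{ij}^2>1$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}
\begin{proof}
Put $\mu:=\lambda+ch(\bW)\geq1$. By~\eqref{eq:residual} and the chain rule,
\begin{equation}\label{eq:gradient}
\nabla_{\bW}\bar L_c(\bW,\lambda)=\bP^\top(\mu\bC^{-\top}-\bC),
\end{equation}
which vanishes exactly when $\bC\bC^\top=\mu\bI$. This holds if $\lambda=1$ and $\bW=\bW_0$. Conversely, if it holds, taking determinants gives $1\leq\mu^d=e^{-2h(\bW)}\leq1$. Hence $h(\bW)=0$, $\lambda=\mu=1$, and $\bar L_c(\bW,1)=\frac12\tr(\bC\bC^\top)=d/2$. Theorem~\ref{thm:min} gives $\bW=\bW_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kkt}}
\begin{proof}
By Theorem~\ref{thm:stat}, $\bW_0$ is a KKT point. Let $\bW$ be any KKT point with $h(\bW)=0$. As in~\cite{rey2026}, we pair the gradient with $\bI-\bW$. By~\eqref{eq:kkt}, and by~\eqref{eq:gradient} with $\mu=1$,
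\begin{align*}
0\leq\tr(\bG)&=\langle\bG,\bI-\bW\rangle\\
&=\langle\bC^{-\top}-\bC,\bC\rangle=d-2\bar L_c(\bW,1).
\end{align*}
Theorem~\ref{thm:min} gives $\bW=\bW_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
We verify a second-order sufficient condition for $\bar F+h$. With $\bA:=\bP\bD$, so that $\bC=\bI-\bA$, \eqref{eq:residual} gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\bar F(\bW)&=\tfrac d2-\tr(\bA)+\tfrac12\|\bA\|_F^2,\\
h(\bW)&=\tr(\bA)+\tfrac12\tr(\bA^2)+O(\|\bD\|_F^3).
\end{aligned}
\end{equation}
For $\bW\geq\bzero$ near $\bW_0$ we have $\bar L_c\geq\bar F+h$, and therefore
\begin{equation}\label{eq:symmetric}
\bar L_c(\bW,\lambda)-\tfrac d2\geq\tfrac14\|\bA+\bA^\top\|_F^2+O(\|\bD\|_F^3).
\end{equation}

We claim that, for any $\bW\geq\bzero$, $\bA+\bA^\top=\bzero$ implies $\bD=\bzero$. Write $\bA=\bP\bW-\bN$, where $\bN:=\bP\bW_0$ is strictly upper triangular. If $\bA+\bA^\top=\bzero$, then
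\begin{equation*}
0=\tr(\bA)=\tr(\bP\bW)=\sum_{k\geq0}\tr(\bW_0^k\bW).
\end{equation*}
The terms are non-negative, so they all vanish. Since $\bN\bP$ is a polynomial in $\bW_0$, it follows that $\tr(\bN\bP\bW)=0$. Together with $\tr(\bN^2)=0$, this gives
\begin{equation*}
-\|\bA\|_F^2=\tr(\bA^2)=\tr\big((\bP\bW)^2\big)\geq0.
\end{equation*}
Hence $\bA=\bzero$ and $\bD=\bzero$, as claimed.

Let $\cT$ be the closed cone of matrices $\bD$ such that $D_{ij}\geq0$ whenever $[\bW_0]_{ij}=0$. It consists of the positive multiples of the differences $\bW-\bW_0$ with $\bW\geq\bzero$. By the claim, $\frac14\|\bA+\bA^\top\|_F^2$ has a positive minimum, say $2m$, on the compact set $\{\bD\in\cT:\|\bD\|_F=1\}$. The right side of~\eqref{eq:symmetric} is then at least $m\|\bD\|_F^2$ for small $\bD\in\cT$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pgd}}
\begin{proof}
Let $f(\bW):=\bar L_c(\bW,\lambda)-d/2$. We first obtain two local estimates for $f$. We then compare a PGD step with a short move toward $\bW_0$, a standard device in the analysis of gradient methods~\cite{nesterov2013}; see also~\cite{necoara2019} for linear rates under quadratic growth in the convex case.

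\noindent\textbf{Local estimates.}
By~\eqref{eq:taylor}, $f(\bW)=a(\bD)+b(\bD)+O(\|\bD\|_F^3)$, where $\bA=\bP\bD$ and
\begin{align*}
a(\bD)&:=(\lambda-1)\tr(\bA),\\
b(\bD)&:=\tfrac12\big(\|\bA\|_F^2+\lambda\tr(\bA^2)+c\,(\tr\bA)^2\big).
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{equation*}
|2b(\bD)|\leq(1+\lambda+cd)\|\bA\|_F^2\leq R_0\|\bD\|_F^2.
\end{equation*}
The Hessian of $f$ at $\bW_0$ thus has operator norm at most $R_0<1/\eta$. By continuity, $\nabla f$ is $(1/\eta)$-Lipschitz on a ball around $\bW_0$. Next, as $a$ is linear and $b$ is quadratic,
\begin{align*}
\langle\nabla f(\bW),\bD\rangle&=a(\bD)+2b(\bD)+O(\|\bD\|_F^3)\\
&=\tfrac12f(\bW)+\tfrac16f(\bW_0+3\bD)+O(\|\bD\|_F^3).
\end{align*}
If $\bW\geq\bzero$ is near $\bW_0$, then $\bW_0+3\bD\geq\bzero$. Lemma~\ref{lem:growth} then gives $f(\bW_0+3\bD)\geq9m\|\bD\|_F^2$, so the second term absorbs the remainder.

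We can therefore fix an open Frobenius ball $\cB$ of radius $r$ around $\bW_0$ on which $\rho<1$ and $\nabla f$ is $(1/\eta)$-Lipschitz, such that $\cS\cap\cB$ is convex and every $\bW\in\cS\cap\cB$ satisfies
\begin{equation}\label{eq:local}
f(\bW)\geq m\|\bD\|_F^2,\qquad
\langle\nabla f(\bW),\bD\rangle\geq\tfrac12f(\bW).
\end{equation}
The second property is known as weak quasi-convexity~\cite{hardt2018} or quasar-convexity~\cite{martinez2025}. Decreasing $m$ if necessary, assume that $t:=\eta m/2\leq1$, and define
\begin{equation*}
\cN:=\{\bW\in\cS\cap\cB:f(\bW)<mr^2/16\}.
\end{equation*}

\noindent\textbf{The step stays in the ball.}
Let $\bW\in\cN$, so that $\|\bD\|_F<r/4$ by~\eqref{eq:local}. Let $\bW^+=\bW_0+\bD^+$ be the next iterate. It is at least as close to $\bW-\eta\nabla f(\bW)$ as $\bW_0$ is, and
\begin{equation*}
\langle\nabla f(\bW_0),\bD^+\rangle=a(\bD^+)=(\lambda-1)\tr(\bP\bW^+)\geq0.
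\end{equation*}
These two facts and the Lipschitz bound give, in turn,
\begin{align*}
\|\bD^+\|_F^2&\leq2\langle\bD-\eta\nabla f(\bW),\bD^+\rangle\\
&\leq2\big\langle\bD-\eta\big(\nabla f(\bW)-\nabla f(\bW_0)\big),\bD^+\big\rangle\\
&\leq4\|\bD\|_F\|\bD^+\|_F.
\end{align*}
Hence $\|\bD^+\|_F<r$, that is, $\bW^+\in\cB$.

\noindent\textbf{The step contracts the objective.}
By the definition of the projection, $\bW^+$ minimizes
\begin{equation*}
Q(\bV):=f(\bW)+\langle\nabla f(\bW),\bV-\bW\rangle+\frac{\|\bV-\bW\|_F^2}{2\eta}
\end{equation*}
over $\cS$. Integrating the Lipschitz bound along the segment from $\bW$ to $\bW^+$, which lies in $\cB$, gives $f(\bW^+)\leq Q(\bW^+)$. Since $\bW-t\bD\in\cS$ by convexity of $\cS\cap\cB$, \eqref{eq:local} yields
\begin{align*}
f(\bW^+)\leq Q(\bW-t\bD)&\leq\Big(1-\frac t2+\frac{t^2}{2\eta m}\Big)f(\bW)\\
&=\Big(1-\frac t4\Big)f(\bW).
\end{align*}
In particular, $\bW^+\in\cN$.

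As $f$ is continuous and $f(\bW_0)=0$, there is $\epsilon>0$ such that $\cN$ contains all points of $\cS$ within distance $\epsilon$ of $\bW_0$. Induction and the first bound in~\eqref{eq:local} now give the theorem with $K=r/4$ and $q=(1-t/4)^{1/2}$.
\end{proof}

\end{document}
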